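# Conformal welding, the Weil–Petersson class and the universal covariance formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study log-gases on the circle with Dyson index $0<\beta\le2$, a continuous potential, and an almost everywhere positive equilibrium density $\rho$. The joint law of all $N$ unfolded eigenvalues stays at bounded relative entropy from Dyson's circular ensemble if and only if $\log\rho\in H^{1/2}$, that is, if and only if the unfolding map is Weil–Petersson. When this condition fails, no choice of $N$-dependent weights restores the bound. For $\beta=2$ the two laws then become mutually singular, and in all cases their Hellinger affinity tends to $e^{-I^L/24}$, where $I^L$ is the Loewner energy of the unfolding map. For $\log\rho\in H^{1/2}$ and $\beta\le 2$, we also prove a joint central limit theorem for biorthogonal ensembles whose two Vandermonde factors are related by a Weil–Petersson map. The covariance does not depend on the potential. When the two factors have equal exponents, it is a Dirichlet integral on the sphere obtained by conformal welding.

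***Introduction –*** Cunden and Vivo [1] gave a formula for the covariance of two linear statistics of a one-cut random matrix, in which the potential enters only through the support of the spectrum. Their derivation uses one observation: a Möbius change of variables turns a log-gas into another log-gas at the same temperature. They left open the biorthogonal case, where the repulsion involves both $\lambda_i-\lambda_j$ and $g(\lambda_i)-g(\lambda_j)$. Repulsion of this type governs the transmission eigenvalues of disordered wires [2].

How far does their observation extend? If the map that unfolds a spectrum preserved the class of log-gases up to a bounded error, the *whole* unfolded spectrum would be universal. Every property that holds with high probability for Dyson's ensemble would carry over. We determine exactly when this happens, and we use the answer to obtain the biorthogonal covariance formula. We work with $\beta\le2$ and a spectrum that fills the circle. Through the Cayley transform, this is the Dyson–Mehta case $\sigma=\mathbb R$ of [1].

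For smooth data much is known. The central limit theorem goes back to Johansson [3], and comparison by a change of variables to Shcherbina [4] and Bekerman, Figalli and Guionnet [5]. Biorthogonal central limit theorems are known for analytic interactions [6] and for ensembles with a suitable recurrence relation [7].

The closest work is by Johansson and Wolfs [8]. They unfold a log-gas on a Jordan curve, for all $\beta$, and obtain the central limit theorem for $C^{7,\alpha}$ potentials and the free energy for $C^{11,\alpha}$ potentials. They point to optimal regularity as a challenging problem. For $\beta=2$ and no potential, Johansson [9] found that the Weil–Petersson class is the optimal class of curves.

Fan and Sung [10] proved that Weil–Petersson maps are exactly the maps that leave the limiting *Gaussian* field quasi-invariant. The particle statement does not follow from this. In one direction it needs exponential moments at critical regularity. In the other it concerns ensembles for which no Gaussian limit is available.

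***Setting and results –*** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $m$ be normalized Lebesgue measure, and put $d(x,y)=|e^{ix}-e^{iy}|$. Throughout, $0<\beta\le2$, $\alpha=2/\beta$, and all homeomorphisms preserve orientation. A *log-gas* is a probability measure proportional to

$$\prod_{i<j}d(\lambda_i,\lambda_j)^\beta\prod_{j=1}^N\nu(d\lambda_j),\tag{1}$$

where $\nu$ is a finite measure with at least $N$ points in its support. For $\nu=m$ this is the circular ensemble $P_N$, with expectation $\mathbb E$.

Let $\mathcal H$ be the space of real $H^{1/2}$ functions modulo constants, with

$$\|f\|^2=\sum_k|k|\,|\hat f_k|^2=\iint\frac{(f(x)-f(y))^2}{d(x,y)^2}\,dm\,dm .$$

The *Weil–Petersson class* $\mathrm{WP}$ is the group of absolutely continuous homeomorphisms $\varphi$ with $\log\varphi'\in\mathcal H$.

We parametrize a potential by its equilibrium density. Our standing assumption is:

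**(A)** $\rho$ is a probability density with respect to $m$, $\rho>0$ almost everywhere, and $V(x)=\int\log d(x,y)\rho(y)\,m(dy)$ is continuous.

The ensemble with potential $V$ is (1) with $\nu=e^{-\beta NV+w}m$. Here $w\in H^{1/2}$ is fixed, and $w=0$ is the usual choice. Let $\varphi$ be the homeomorphism with $\varphi(0)=0$ that pushes $m$ to $\rho m$. The *unfolded* eigenvalues are $\theta_j=\varphi^{-1}(\lambda_j)$. Both $\varphi$ and $\varphi^{-1}$ are absolutely continuous, and $\varphi\in\mathrm{WP}$ exactly when $\log\rho\in\mathcal H$. Write $\mathrm{Ent}(P|Q)=\int\log\frac{dP}{dQ}\,dP$.

**Theorem 1.** *Assume (A) and $0<\beta\le2$.*

*(a) Suppose $\log\rho\in\mathcal H$, and let $\tilde P_N$ be the unfolded law of the ensemble with potential $V$. Then $\mathrm{Ent}(P_N|\tilde P_N)$ and $\mathrm{Ent}(\tilde P_N|P_N)$ are bounded in $N$. In particular, for any events $E_N$, we have $P_N(E_N)\to0$ if and only if $\tilde P_N(E_N)\to0$.*

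*(b) Suppose $\log\rho\notin\mathcal H$, and let $\tilde P_N$ be the image under $\varphi^{-1}$ of the log-gas (1) with arbitrary measures $\nu=\nu_N$. Then $\mathrm{Ent}(P_N|\tilde P_N)\to\infty$.*

*(c) If in (b) $\beta=2$, then the total variation distance between $P_N$ and $\tilde P_N$ tends to $1$.*

Thus, among the maps $\varphi$ allowed by (A), the Weil–Petersson maps are exactly those that send Dyson's ensemble to within bounded entropy of a log-gas.

The size of the error has a geometric meaning. Every $g\in\mathrm{WP}$ is the *welding* of a Jordan curve $\Gamma\subset\mathbb C$. This means that there are conformal maps $f_+$ and $f_-$, from the inside and outside of the unit circle onto the inside and outside of $\Gamma$, with $f_-(\infty)=\infty$ and $f_+(e^{ix})=f_-(e^{ig(x)})$. Let $I^L(g)$ be the Loewner energy of $\Gamma$, and put $I^L(g)=\infty$ for $g\notin\mathrm{WP}$.

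**Theorem 2.** *Let $0<\beta\le2$ and $\log\rho\in\mathcal H$. For $w=(1-\beta/2)\log\rho$,*

$$\int\sqrt{dP_N\,d\tilde P_N}\longrightarrow e^{-I^L(\varphi)/24}.\tag{2}$$

*For $\beta=2$ and $w=0$, (2) holds for every $\rho$ satisfying (A). For $\log\rho\in\mathcal H$ and $w=0$, the total mass $Z_N(V)$ of (1) satisfies*

$$\log\frac{Z_N(V)}{Z_N(0)}=-\frac\beta2N^2\!\int V\rho\,dm-\Big(1-\frac\beta2\Big)N\!\int\rho\log\rho\,dm+\frac{(1-\beta/2)^2}{\beta}\|\log\rho\|^2+o(1).\tag{3}$$

For $g\in\mathrm{WP}$ and $s\in[0,1]$, the *biorthogonal ensemble* is proportional to

$$\prod_{i<j}d(\lambda_i,\lambda_j)^{(1-s)\beta}\,d(g\lambda_i,g\lambda_j)^{s\beta}\prod_je^{-\beta NV_s(\lambda_j)+w(\lambda_j)}m(d\lambda_j).\tag{4}$$

The potential with equilibrium density $\rho$ is now

$$V_s(x)=\int\big[(1-s)\log d(x,y)+s\log d(gx,gy)\big]\rho(y)\,m(dy).$$

On $\mathcal H$, put $C_gf=f\circ g$ and $M_g=C_gC_g^{\mathsf T}$.

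**Theorem 3.** *Let $0<\beta\le2$, $g\in\mathrm{WP}$, and $\log\rho,w\in H^{1/2}$. Under (4), the linear statistics $A=\sum_ja(\lambda_j)-N\int a\rho\,dm$, $a\in\mathcal H$, converge jointly in law and in moments to a Gaussian family. If $A,B$ correspond to $a,b$, then*

$$\mathrm{Cov}(A,B)\to\frac2\beta\langle a,Gb\rangle,\qquad G=\big((1-s)I+sM_g\big)^{-1}.\tag{5}$$

*The mean of $A$ tends to $\frac2\beta\langle a,Gh\rangle$, where*

$$h=w-\Big(1-\frac\beta2\Big)\log\rho-\frac{s\beta}2\log g'.$$

*For $s=1/2$, transfer $a$ to the curve $\Gamma$ welded by $g$, using $f_+$, and put $\Phi_a(z)=\frac1{2\pi i}\oint_\Gamma\frac{a(\zeta)\,d\zeta}{\zeta-z}$. Then*

$$\mathrm{Cov}(A,B)\to\frac{2}{\beta\pi}\,\mathrm{Re}\int_{\mathbb C\setminus\Gamma}\Phi_a'(z)\,\overline{\Phi_b'(z)}\,d^2z .\tag{6}$$

The covariance keeps the prefactor $1/\beta$ and depends on neither $\rho$ nor $w$. It is the Dyson–Mehta covariance $\frac2\beta\langle a,b\rangle$ exactly when $s=0$ or $g$ is Möbius.

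***Examples –*** The first example concerns regularity. Since $\hat\rho_k=-2|k|\hat V_k$ for $k\ne0$, the condition $\log\rho\in\mathcal H$ holds whenever $V\in H^{3/2}$ and $\rho$ is bounded below by a positive constant. For the circle and $\beta\le2$, this replaces the $C^{7,\alpha}$ and $C^{11,\alpha}$ hypotheses of [8].

The density may even vanish or blow up, as for $\log\rho=\pm(\log(4/d(x,0)))^{1/3}+\text{const}$. On the other hand, take

$$\log\rho=\sum_{k\ge1}2^{-k/2}k^{-\gamma}\cos(2^kx)+\text{const},\qquad\gamma\ge0 .$$

All these densities are positive and Hölder continuous. For $\beta=2$, a single unfolded sample can be told from a CUE sample with vanishing error probability if and only if $\gamma\le1/2$.

The second example is a decorrelation law for (4) with $s=1/2$. Let $J$ be the Hilbert transform. We will see that $JM_gJ^{-1}=M_g^{-1}$. Hence $G-I=(I-M_g)(I+M_g)^{-1}$ anticommutes with $J$. It follows that the power sums $p_k=\sum_je^{ik\lambda_j}$ satisfy

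$$\mathrm{Cov}(p_k,\overline{p_l})\to\frac{2k}{\beta}\delta_{kl}\qquad(k,l\ge1)$$

for *every* $g\in\mathrm{WP}$. In the same way, the variance of the sum of the points $f_+(e^{i\lambda_j})\in\Gamma$ tends to $2/(\beta\pi)$ times the area enclosed by $\Gamma$.

***Derivation: known facts –*** Let $\widehat{Jf}_k=-i\,\mathrm{sgn}(k)\hat f_k$, so that $f^+=f+iJf$ extends holomorphically to the disc. Let $\omega(f,h)=\langle Jf,h\rangle$, which equals $\int fh'\,dm$ for smooth $h$. We use four published results.

**(F1)** [11] A homeomorphism $\varphi$ induces a bounded invertible operator $C_\varphi$ on $\mathcal H$ if and only if it is quasisymmetric. Then $C_\varphi$ preserves $\omega$, and it commutes with $J$ exactly when $\varphi$ is Möbius.

**(F2)** [12, 13] $\varphi\in\mathrm{WP}$ if and only if $\varphi$ is quasisymmetric and $[C_\varphi,J]$ is Hilbert–Schmidt.

By (F1), $C=C_\varphi$ and $M=M_\varphi$ satisfy $C^{\mathsf T}JC=CJC^{\mathsf T}=J$ and $JMJ^{-1}=M^{-1}$. Also $[C,J]=CJ(I-C^{\mathsf T}C)$. So a quasisymmetric $\varphi$ is in $\mathrm{WP}$ exactly when $M-I$ is Hilbert–Schmidt. In that case $\mathcal H$ has an orthonormal basis $\{e_k,Je_k\}$ with

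$$Me_k=e^{2r_k}e_k,\qquad MJe_k=e^{-2r_k}Je_k,\qquad r_k\ge0,\quad\sum r_k^2<\infty.\tag{7}$$

**(F3)** [14, 15; see also 16] For $\varphi\in\mathrm{WP}$, the welded curve is rectifiable and $\log f_\pm'$ have finite Dirichlet integral. Moreover $I^L(\varphi)=-12\log\det(I-ZZ^*)$. Here the Grunsky operator $Z$ is the period matrix of $C_\varphi$, whose singular values are $\tanh r_k$. Thus $I^L(\varphi)=24\sum_k\log\cosh r_k$.

**(F4)** [17, VI.10] Consider two inner products on polynomials in $p_1,p_2,\dots$. In the first, $p_k=\sum_je^{ik\theta_j}$ under $P_N$. In the second, the $p_k$ are independent standard complex Gaussians multiplied by $\sqrt{\alpha k}$. The Jack polynomials with parameter $\alpha$ are orthogonal for both. For a partition $\kappa$, the ratio of the first squared norm to the second is $0$ if $\kappa$ has more than $N$ rows. Otherwise it is

$$\prod_{(i,j)\in\kappa}\Big(1-\frac{\alpha-1}{N+\alpha j-i}\Big).$$

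***Derivation: the likelihood ratio –*** Put $F_N(f)=\sum_jf(\theta_j)-N\int f\,dm$ and $X_N=F_N/\sqrt\alpha$. Let $X$ be the centered Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$. Both are extended complex-linearly. The following use of (F4) is due, for moments and for exponentials of linear statistics, to Jiang and Matsumoto [18] and Gorbunov (see [19]).

**Lemma 4.** *For $f_1,\dots,f_n\in\mathcal H$ and every entire function $\Psi$,*

$$\mathbb E\,|\Psi(X_N(f_1^+),\dots,X_N(f_n^+))|^2\le\mathbb E\,|\Psi(X(f_1^+),\dots,X(f_n^+))|^2 .$$

*In particular $\mathbb EX_N(f)^2\le\|f\|^2$ and $\mathbb Ee^{X_N(f)}\le e^{\|f\|^2/2}$. Moreover $X_N\to X$ in finite-dimensional distributions.*

*Proof.* Since $\alpha\ge1$, the ratios in (F4) lie in $[0,1]$, and each tends to $1$. This gives the inequality for polynomial $\Psi$ and trigonometric polynomials $f_i$, and also convergence of all mixed moments of the $p_k,\overline{p_k}$. Fatou's lemma extends the inequality to $f_i\in\mathcal H$. It then extends it to entire $\Psi$, because the homogeneous parts of $\Psi$ are orthogonal on the Gaussian side.

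Rotation invariance gives $\mathbb EX_N(f^+)^2=0$, so $\Psi(z)=z$ yields the variance bound. The choice $\Psi(z)=e^{z/2}$ yields the exponential bound. The variance bound extends convergence in law to all of $\mathcal H$. ∎

For a symmetric finite-rank operator $S=\sum s_jf_j\otimes f_j$, put $X_N[S]=\sum s_jX_N(f_j)^2$. Split $S=S'+S''$, where $S'$ commutes and $S''$ anticommutes with $J$. Then, in terms of the trace and Hilbert–Schmidt norms,

$$\mathbb E|X_N[S]|\le\|S'\|_1+2\|S''\|_2.\tag{8}$$

Indeed, the variance bound handles $S'$. The operator $S''$ has pairs of eigenvectors $e_k,Je_k$ with eigenvalues $\pm s_k$. Hence $X_N[S'']=2\,\mathrm{Re}\sum s_k\eta_k^2$, where $\eta_k=X_N(e_k^+)/\sqrt2$, and Lemma 4 bounds its $L^2$ norm by $2\|S''\|_2$.

By continuity, $X_N[S]$ and $X[S]$ are defined whenever the right side of (8) is finite. Approximation by finite-rank operators shows that finitely many variables $X_N[S]$, $X_N(f)$ converge jointly in law to the corresponding $X[S]$, $X(f)$. This applies to $S=I-M_\varphi$ for $\varphi\in\mathrm{WP}$, because by (7) the operator $S'=I-\frac12(M+M^{-1})$ is of trace class.

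Put

$$L_\varphi(x,y)=\log\frac{d(\varphi x,\varphi y)}{d(x,y)},\qquad V_\varphi(x)=\int L_\varphi(x,y)\,m(dy),$$

$$Q_N^\varphi=\frac\beta2\Big[\sum_{i\ne j}L_\varphi(\theta_i,\theta_j)+\sum_j\log\varphi'(\theta_j)-2N\sum_jV_\varphi(\theta_j)+N^2\!\int V_\varphi\,dm\Big].$$

The operator with kernel $L_\varphi$ also appears in [8, 16]. If $\varphi\in\mathrm{WP}$, then $(\varphi^{-1})'$ lies in every $L^p$, so $L_\varphi$ is integrable.

**Lemma 5.** *Let $\varphi\in\mathrm{WP}$ and $t_k=1-e^{-2r_k}$. Then $Q_N^\varphi=\frac12X_N[I-M_\varphi]$ almost surely. If $p>0$ and $p\max_kt_k<1$, then*

$$\mathbb Ee^{pQ_N^\varphi}\le\prod_k(1-p^2t_k^2)^{-1/2}<\infty.\tag{9}$$

*Proof.* Write $S=I-M_\varphi$. For a bounded real function $v$ of mean zero, define $v^\sharp\in\mathcal H$ by $\langle v^\sharp,f\rangle=\int fv\,dm$. In the trigonometric orthonormal basis $(f_j)$ of $\mathcal H$, we have $\log d(x,y)=-\frac12\sum_jf_j(x)f_j(y)$. Abel summation and dominated convergence give

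$$\iint L_\varphi(x,y)v(x)v(y)\,dm\,dm=\tfrac12\|v^\sharp\|^2-\tfrac12\|C_\varphi^{\mathsf T}v^\sharp\|^2=\tfrac12\langle v^\sharp,Sv^\sharp\rangle.\tag{10}$$

Let $\Pi_\varepsilon$ be averaging over $[x-\varepsilon,x+\varepsilon]$, and let $L_\varepsilon=(\Pi_\varepsilon\otimes\Pi_\varepsilon)L_\varphi$. Regard $F_N$ as a signed measure and apply (10) to $v=\Pi_\varepsilon F_N$. This gives

$$\frac\beta2\iint L_\varepsilon\,dF_N\,dF_N=\frac12X_N[\Pi_\varepsilon S\Pi_\varepsilon].$$

The contractions $\Pi_\varepsilon$ commute with $J$ and tend strongly to $I$. By (8), the right side tends to $\frac12X_N[S]$ in $L^1$ as $\varepsilon\to0$.

On the left, all terms except the diagonal ones converge in $L^1$ to the corresponding terms of $Q_N^\varphi$. For the diagonal, note that when $|\xi|,|\xi'|\le\varepsilon$, the value $L_\varphi(x+\xi,x+\xi')$ equals, up to a uniform $o(1)$, the logarithm of the average of $\varphi'$ between $x+\xi$ and $x+\xi'$. Jensen's inequality, used in both directions, gives

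$$\kappa_\varepsilon*\log\varphi'-o(1)\le L_\varepsilon(x,x)\le\log(\kappa_\varepsilon*\varphi')+o(1)$$

for a probability measure $\kappa_\varepsilon$ on $[-\varepsilon,\varepsilon]$. So $L_\varepsilon(x,x)\to\log\varphi'(x)$ in measure, which proves the identity.

In the basis (7), the identity reads

$$Q_N^\varphi=\sum_k\big[(1-e^{2r_k})(\mathrm{Re}\,\eta_k)^2+(1-e^{-2r_k})(\mathrm{Im}\,\eta_k)^2\big].$$

Since $1-e^{2r_k}\le-t_k$, the $k$-th term is at most $-t_k\,\mathrm{Re}\,\eta_k^2$. Hence the exponential of $p$ times a partial sum is at most $|\exp(-\frac p2\sum t_k\eta_k^2)|^2$, which is the squared modulus of an entire function of the $\eta_k$. Lemma 4, a Gaussian integral and Fatou's lemma give (9). ∎

*Proof of Theorems 1(a) and 3.* Substitute $\lambda_j=\varphi(\theta_j)$ in (4), and use $\log\varphi'=-\log\rho\circ\varphi$ and $\int\log d(x,y)\,m(dy)=0$. The unfolded law has density $e^{Y_N}/\mathbb Ee^{Y_N}$ with respect to $P_N$, where

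$$Y_N=(1-s)Q_N^\varphi+sQ_N^{g\circ\varphi}+F_N(h\circ\varphi).$$

Put $M=(1-s)M_\varphi+sM_{g\circ\varphi}$. By Lemmas 4 and 5, $Y_N$ converges in law, jointly with $X_N$, to

$$Y=\tfrac12X[I-M]+\sqrt\alpha\,X(C_\varphi h).$$

By (8), (9) and Hölder's inequality, $\mathbb E|Y_N|$ and $\mathbb Ee^{pY_N}$ are bounded for some $p>1$. Therefore $\mathbb Ee^{Y_N}\to\mathbb Ee^Y\in(0,\infty)$, and both relative entropies are bounded.

The statement about events follows from the entropy inequality $P(E)\log(1/Q(E))\le\mathrm{Ent}(P|Q)+\log2$. The case $s=0$ is Theorem 1(a).

By uniform integrability, the limit of $X_N$ under the unfolded law is $X$ tilted by $e^Y$. Hölder's inequality and Lemma 4 bound exponential moments under the unfolded law, so moments converge as well.

Now $M$ is positive and invertible, and $I-M$ is Hilbert–Schmidt. In an eigenbasis $(f_j)$ of $M$ with eigenvalues $m_j$, we have $X[I-M]=\sum(1-m_j)(X(f_j)^2-1)+\text{const}$. So the tilted process is Gaussian, with covariance $M^{-1}$ and mean $\sqrt\alpha M^{-1}C_\varphi h$.

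Since $C_{g\circ\varphi}=C_\varphi C_g$, we have $M=C_\varphi G^{-1}C_\varphi^{\mathsf T}$. Also $A=\sqrt\alpha X_N(C_\varphi a)$. The factors $C_\varphi$ cancel, which proves (5) and the formula for the mean.

For (6) we solve a jump problem on $\Gamma$, in the spirit of the symplectic approach to welding in [20]. Let $s=1/2$, and put $a_1=(I+M_g)^{-1}a$ and $a_2=C_g^{\mathsf T}a_1$. Define $b_1,b_2$ in the same way. Then

$$a_1+C_ga_2=a,\qquad C_gJa_2=Ja_1,\qquad\langle a,Gb\rangle=2\langle a_1,b_1\rangle+2\langle a_2,b_2\rangle.$$

Define a holomorphic function $\Phi$ off $\Gamma$ by the boundary values

$$\Phi\circ f_+=a_1+iJa_1,\qquad\Phi\circ f_-=-a_2+iJa_2 .$$

Choose the additive constants so that $\Phi(\infty)=0$ and the jump of $\Phi$ across $\Gamma$ is $a$. This is possible by the first two identities above.

By (F3), $f_\pm'$ lie in the Hardy class $H^2$, as do $\Phi\circ f_\pm$. So Cauchy's formula applies on both sides of $\Gamma$ and gives $\Phi=\Phi_a$. Conformal invariance of the Dirichlet integral gives

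$$\mathrm{Re}\int\Phi_a'\overline{\Phi_b'}\,d^2z=2\pi\big(\langle a_1,b_1\rangle+\langle a_2,b_2\rangle\big).$$

Together with (5), this is (6). ∎

*Proof of Theorem 2.* Let $Q=\frac12X[I-M_\varphi]$. Integrating each pair of modes in (7) gives

$$\mathbb Ee^{Q}=1,\qquad\mathbb Ee^{Q/2}=\prod_k(\cosh r_k)^{-1}.$$

If $s=0$ and $w=(1-\beta/2)\log\rho$, then $h=0$. The affinity is $\mathbb Ee^{Q_N^\varphi/2}(\mathbb Ee^{Q_N^\varphi})^{-1/2}$, and (F3) gives (2). For $\beta=2$ and $\log\rho\notin\mathcal H$, (2) follows from Theorem 1(c), proved below.

For $s=0$ and $w=0$, the same substitution shows that the left side of (3) equals the first two terms on the right plus $\log\mathbb Ee^{Y_N}$. The last quantity tends to $\frac\alpha2\|h\|^2$, with $h=-(1-\beta/2)\log\rho$. ∎

***Derivation: necessity –*** From now on we assume only (A). In particular $L_\varphi$ is integrable and $\sum_{k\neq0}|\hat\rho_k|^2/|k|<\infty$. For a real trigonometric polynomial $\psi$, put

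$$\mathcal E(\psi)=\|\psi\circ\varphi^{-1}\|^2=\iint(\psi(x)-\psi(y))^2\,d\mu_\varphi,\qquad d\mu_\varphi=\frac{\varphi'(x)\varphi'(y)}{d(\varphi x,\varphi y)^2}\,dm\,dm.$$

This is finite, because the derivative of $\psi\circ\varphi^{-1}$ is bounded by a multiple of $\rho$ and so has finite logarithmic energy. Taking $\psi=\cos$ and $\psi=\sin$ shows that $d^2\in L^1(\mu_\varphi)$.

Parts (b) and (c) of Theorem 1 both reduce to a one-sided criterion.

**Lemma 6.** *Suppose that $\sum_k(1-\mathcal E(\psi_k))_+^2$ is bounded over all finite orthonormal families of trigonometric polynomials in $\mathcal H$. Then $\varphi\in\mathrm{WP}$.*

*Proof.* Put $U\psi=\psi\circ\varphi^{-1}$. We first show that $U$ has dense range. Applying Fatou's lemma to the Fejér means of $|f|$ gives

$$\int|f|\rho\,dm\le\int|f|\,dm+c\|f\|\qquad(f\in H^{1/2}).$$

By density, therefore, $\omega(f,U\chi)=\int(f\circ\varphi)\chi'\,dm$ for all $f\in\mathcal H$ and all trigonometric polynomials $\chi$. If this vanishes for every $\chi$, then $f\circ\varphi$ is constant almost everywhere, and so is $f$. Thus the range is dense.

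The same formula gives $\omega(U\psi,U\chi)=\omega(\psi,\chi)$. Consequently

$$\mathcal E(\psi)^{1/2}=\sup_{\chi\neq0}\frac{|\omega(\psi,\chi)|}{\mathcal E(\chi)^{1/2}}.\tag{11}$$

Suppose that $\|\psi_n\|=1$ and $\mathcal E(\psi_n)\to0$. By (11), $\psi_n\to0$ weakly. Applying Gram–Schmidt to almost orthogonal terms of the sequence gives arbitrarily long orthonormal families with $\mathcal E\le1/2$, contrary to the hypothesis. So $\mathcal E(\psi)\ge c\|\psi\|^2$ for some $c>0$. Then (11) gives $\mathcal E(\psi)\le\|\psi\|^2/c$.

Hence $U$ extends to an isomorphism of $\mathcal H$. Passing to almost everywhere convergent subsequences shows that the extension is still composition with $\varphi^{-1}$. By (F1), $\varphi$ is quasisymmetric, and $\mathcal E(\psi)=\langle\psi,M_\varphi^{-1}\psi\rangle$.

The hypothesis now extends to all finite orthonormal families in $\mathcal H$, so $(I-M_\varphi^{-1})_+$ is Hilbert–Schmidt. Conjugating by $J$ shows that $(I-M_\varphi)_+$ is too. Thus $M_\varphi-I$ is Hilbert–Schmidt. ∎

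Let $N^2R_N(x-y)$ be the two-point correlation function of $P_N$ with respect to $m\otimes m$. The next bound is the circular version of an estimate of Zhang [21]. We prove it by Oppenheim's trickle-down argument [22].

**Lemma 7.** *For $N\ge2$, we have $0\le R_N\le2$ and $\int(R_N-1)^2\,dm\le2/N$.*

*Proof.* Consider a log-gas whose weight is continuous and has finitely many zeros. Let $Tf(\theta_1)$ be the conditional expectation of $f(\theta_2)$ given $\theta_1$. This is a self-adjoint Markov operator on $L^2$ of the one-particle marginal. Its eigenvalue $1$ is simple, because the pair density is positive almost everywhere.

We claim that $\langle f,Tf\rangle_{L^2}\le\langle f,1\rangle_{L^2}^2$ for real $f$. For $N=2$, the kernel $d^\beta$ is conditionally negative definite because $\beta\le2$. So $T$ has only one positive direction, and the claim follows. For $N>2$, condition on $\theta_3$ and use induction. This gives $\langle f,Tf\rangle_{L^2}\le\|Tf\|_{L^2}^2$. Hence the spectrum of $T$ lies in $[-1,0]\cup\{1\}$, which proves the claim.

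Apply the claim to $P_N$ with $f=\cos kx$ and $f=\sin kx$. For $k\ne0$, the Fourier coefficients $\hat R_N(k)=(\mathbb E|p_k|^2-N)/N^2$ then lie in $[-1/N,0]$. The function $R_N$ is continuous and vanishes at $0$. By Fejér's theorem, $\sum_{k\ne0}|\hat R_N(k)|=\hat R_N(0)=1-1/N$. Both bounds follow. ∎

*Proof of Theorem 1(b).* Suppose that $\mathrm{Ent}(P_N|\tilde P_N)\le K$ along a subsequence. We show that $\varphi\in\mathrm{WP}$.

The absolutely continuous part of $\tilde P_N$ has density $e^{Y_N}$ with respect to $P_N$, where now

$$Y_N=\frac\beta2\sum_{i\ne j}L_\varphi(\theta_i,\theta_j)+\sum_jW_N(\theta_j),\qquad\mathbb Ee^{Y_N}\le1,\qquad-\mathbb EY_N\le K.$$

Thus $Y_N$ is integrable, and so is $\sum_jW_N(\theta_j)$. By Fubini's theorem, applied at two disjoint choices of $\theta_2,\dots,\theta_N$, we get $W_N\in L^1(m)$. We know nothing else about $W_N$, so we compare $P_N$ with a measure that has exactly the same one-point function.

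*Step 1: the comparison measure.* Fix orthonormal trigonometric polynomials $\psi_1,\dots,\psi_n$ and numbers $c_k\ge0$. For signs $\epsilon_k=\pm1$, put

$$\psi=\sum_k\epsilon_kc_k\psi_k,\qquad\tau(x)=x+\sqrt\alpha\,\psi(x)/N .$$

For large $N$, $\tau$ is a diffeomorphism. Let $P_N^\psi$ be the law under which $(\tau\theta_j)_j$ has law $P_N$. Let $\bar P_N$ be the average of $P_N^\psi$ over all choices of signs. The one-point function of $\bar P_N$ is the average of $N\tau'$, which is exactly $N$.

The density $D_N^\psi=dP_N^\psi/dP_N$ is bounded for each $N$. It is proportional to

$$\exp\big(Q_N^\tau+F_N(f_N)\big),\qquad f_N=\beta NV_\tau+(1-\beta/2)\log\tau'.$$

In every $C^r$ norm,

$$L_\tau(x,y)=\frac{\sqrt\alpha}{2N}(\psi(x)-\psi(y))\cot\frac{x-y}2+O(N^{-2}).$$

Hence $f_N\to-J\psi/\sqrt\alpha$ in $\mathcal H$, and by (10), $\|I-M_\tau\|_2\to0$. By (8) and (9), $Q_N^\tau\to0$ in $L^1$, and $\mathbb Ee^{pQ_N^\tau}$ is eventually bounded for each $p>0$.

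Therefore the densities $D_N^\psi$ converge jointly in law and in moments to $\exp(-X(J\psi)-\|\psi\|^2/2)$. In particular $\mathbb E[D_N^\psi D_N^{\tilde\psi}]\to e^{\langle\psi,\tilde\psi\rangle}$ for any two choices of signs. It follows that

$$\mathrm{Ent}(\bar P_N|P_N)\le\log\mathbb E\Big(\frac{d\bar P_N}{dP_N}\Big)^2\longrightarrow\sum_k\log\cosh(c_k^2)\le\frac12\sum_kc_k^4.$$

The Gibbs inequality gives $\int Y_N\,d\bar P_N\le\mathrm{Ent}(\bar P_N|P_N)$. Subtract $\mathbb EY_N$. The terms containing $W_N$ cancel, leaving

$$\frac\beta2\int L_\varphi\,d(\bar\pi_N-\pi_N)\le K+\frac12\sum_kc_k^4+o(1).\tag{12}$$

Here $\pi_N$ and $\bar\pi_N$ are the two-point correlation measures of $P_N$ and $\bar P_N$.

*Step 2: the left side of (12).* Let $\mathcal I$ be the arc from $x$ to $y$, of length $t$, and put $\Delta_N(x,y)=(\bar\pi_N-\pi_N)(\mathcal I\times\mathcal I^c)$. The function $\gamma_N(t)=\pi_N(\mathcal I\times\mathcal I^c)$ satisfies $\gamma_N''=-N^2R_N/(2\pi^2)$ on $(0,2\pi)$.

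Under $P_N^\psi$, the length $t$ is replaced by $t+\delta/N$, where $\delta=\sqrt\alpha(\psi(y)-\psi(x))$. Pairing $\psi$ with $-\psi$ and using Taylor's formula gives

$$\Delta_N(x,y)=-\frac1{4\pi^2}\operatorname*{Av}_{\epsilon}\int_{\mathbb R}(|\delta|-|\xi|)_+\,R_N(t+\xi/N)\,d\xi .$$

By Lemma 7, $|\Delta_N|\le c\,d(x,y)^2$ uniformly in $N$. The same lemma shows that $\Delta_N\to-\operatorname{Av}_\epsilon\delta^2/(4\pi^2)$ in $(m\otimes m)$-measure.

Next we claim that

$$\int\log d(\varphi u,\varphi v)\,(\bar\pi_N-\pi_N)(du,dv)=2\pi^2\iint\Delta_N\,d\mu_\varphi.\tag{13}$$

To see this, restrict $\mu_\varphi$ to pairs whose images under $\varphi$ are at arc distance more than $\varepsilon$. Consider $2\pi^2$ times the restricted measure of $\{(x,y):u\in\mathcal I,\ v\notin\mathcal I\}$. This is an even function $\ell_\varepsilon$ of $z=\varphi u-\varphi v$. It satisfies

$$\ell_\varepsilon''(z)=-\frac{\mathbf 1_{\{\varepsilon<z<2\pi-\varepsilon\}}}{4\sin^2(z/2)}\qquad(0<z<2\pi).$$

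Up to a constant, $\ell_\varepsilon$ is therefore $\log(2\sin(z/2))$ on $[\varepsilon,2\pi-\varepsilon]$, continued by its tangent lines. The constant drops out because $\pi_N$ and $\bar\pi_N$ have equal mass. Fubini's theorem, followed by dominated convergence as $\varepsilon\to0$, proves (13).

Since $d^2\in L^1(\mu_\varphi)$ and $\mu_\varphi\ll m\otimes m$, the right side of (13) tends to $-\frac\alpha2\sum_kc_k^2\mathcal E(\psi_k)$. The same calculation applies to the identity map. So (12) yields

$$\sum_kc_k^2\,(1-\mathcal E(\psi_k))\le2K+\sum_kc_k^4.$$

Choosing $c_k^2=\frac12(1-\mathcal E(\psi_k))_+$ gives $\sum_k(1-\mathcal E(\psi_k))_+^2\le8K$. Lemma 6 completes the proof. ∎

*Proof of Theorem 1(c).* Let $\beta=2$, and suppose that the total variation distance does not tend to $1$. Then the Hellinger affinity is bounded below along a subsequence. We again verify the hypothesis of Lemma 6. The first step is a finite-dimensional form of the Powers–Størmer criterion [23].

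*Step 1: the kernels are close.* Identify $\mathbb T$ with $[0,2\pi)$. Let $\mathcal T_N$ be the real $N$-dimensional space spanned by $\cos kx$ and $\sin kx$, where $k\ge0$ runs through $\frac{N-1}2,\frac{N-3}2,\dots$. Its Slater determinant is a multiple of $\prod_{i<j}\sin\frac{\theta_j-\theta_i}2$.

Let $\tilde\nu$ be the image of $\nu_N$ under $\varphi^{-1}$, and put $\sigma=m+\tilde\nu$. The densities of $P_N$ and $\tilde P_N$ are the squared normalized Slater determinants of the subspaces

$$\sqrt{dm/d\sigma}\;\mathcal T_N\qquad\text{and}\qquad\sqrt{d\tilde\nu/d\sigma}\;(\mathcal T_N\circ\varphi)$$

of $L^2(\sigma)$. Let $K_N$ and $\tilde K_N$ be the orthogonal projections onto them.

Because $\varphi$ is increasing, the product of the two determinants has constant sign. By Andréief's identity, the affinity is then the product of the cosines of the principal angles between the subspaces. This product is at most $\exp(-\frac14\|K_N-\tilde K_N\|_2^2)$. So $\|K_N-\tilde K_N\|_2$ is bounded along the subsequence.

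Put $\mathsf s=\sin\frac{x-y}2$ and $\mathsf s_\varphi=\sin\frac{\varphi(x)-\varphi(y)}2$. Multiplication by $e^{\pm i\varphi}$ maps a hyperplane of the complexified range of $\tilde K_N$ into that range. Hence $[e^{i\varphi},\tilde K_N]$ has rank at most two. It follows that the real antisymmetric kernel $\mathsf s_\varphi\tilde K_N$ has rank at most two and norm at most one.

Discard an $m$-null set carrying the singular part of $\tilde\nu$, and write all kernels with respect to $m$. We obtain

$$K_N=\frac{\sin(N(x-y)/2)}{\mathsf s},\qquad\mathsf s_\varphi\tilde K_N=u_N(x)v_N(y)-v_N(x)u_N(y).$$

Here $u_N,v_N$ are real and bounded in $L^2(m)$, and $\tilde K_N-K_N$ is bounded in $L^2(m\otimes m)$.

*Step 2: weak limits.* Pass to a subsequence along which $e^{-iNx/2}u_N\rightharpoonup u$ and $e^{-iNx/2}v_N\rightharpoonup v$, and along which $e^{-iN(x\mp y)/2}(\tilde K_N-K_N)$ converge weakly in $L^2$. Away from the diagonal, the Riemann–Lebesgue lemma gives

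$$e^{-iN(x-y)/2}K_N\rightharpoonup\frac1{2i\mathsf s},\qquad e^{-iN(x+y)/2}K_N\rightharpoonup0 .$$

Hence there are $E_1,E_2\in L^2(m\otimes m)$ such that, with $d=d(x,y)=2|\mathsf s|$,

$$u(x)\overline{v(y)}-v(x)\overline{u(y)}=\frac{\mathsf s_\varphi}{2i\mathsf s}(1+d\,E_1),\qquad u(x)v(y)-v(x)u(y)=\frac{\mathsf s_\varphi}{2i\mathsf s}\,d\,E_2 .$$

Subtract the squared modulus of the second identity from that of the first. With $q=4\,\mathrm{Im}(u\bar v)$, this gives

$$q(x)q(y)=e^{2L_\varphi(x,y)}\big(|1+d\,E_1|^2-|d\,E_2|^2\big)\quad\text{a.e.}\tag{14}$$

Let $x_0$ be a point where $q$ is approximately continuous and $\varphi$ is differentiable. On squares shrinking to $(x_0,x_0)$, in normalized measure,

$$d\,E_i\to0,\qquad e^{L_\varphi}\to\varphi'(x_0),\qquad q(x)q(y)\to q(x_0)^2 .$$

The first limit holds because the average of $|d\,E_i|^2$ over a square is at most a constant times the integral of $|E_i|^2$ over it. So $|q|=\varphi'$ almost everywhere.

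Put $E=2|E_1|+|E_2|\in L^2$. By (14), $\varphi'(x)\varphi'(y)e^{-2L_\varphi}\ge1-d\,E$; when $d\,|E_2|\ge1$ this is trivial. Therefore, for $\|\psi\|=1$,

$$1-\mathcal E(\psi)\le\iint E(x,y)\,\frac{(\psi(x)-\psi(y))^2}{d(x,y)}\,dm\,dm.\tag{15}$$

*Step 3: a Hilbert–Schmidt bound.* For orthonormal trigonometric polynomials $\psi_k$ and real $c_k$, put

$$\Theta(x,t)=\sum_kc_k\,(\psi_k(x+t)-\psi_k(x))^2 .$$

It suffices to prove that

$$\int_{-\pi}^{\pi}\!\int\Theta(x,t)^2\,m(dx)\,\frac{dt}{t^2}\le c\sum_kc_k^2.\tag{16}$$

Indeed, take $c_k=(1-\mathcal E(\psi_k))_+$. Then (15), (16) and Cauchy–Schwarz bound $\sum c_k^2$ by a constant times $\|E\|_{L^2}^2$, and Lemma 6 applies.

Expanding in Fourier series,

$$\Theta=\sum_{j,l\ne0}b_{jl}\frac{(e^{ijt}-1)(e^{ilt}-1)}{\sqrt{|jl|}}\,e^{i(j+l)x},\qquad\sum|b_{jl}|^2=\sum c_k^2 .$$

Put $\kappa_j=\min(|jt|^{1/2},|jt|^{-1/2})\le1$. Then $|e^{ijt}-1|/\sqrt{|j|}\le2\sqrt{|t|}\,\kappa_j$. For every $n$,

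$$\sum_{j+l=n}(\kappa_j\kappa_l)^{3/2}\le\sum_j\kappa_j^3\le c/|t| .$$

Parseval's identity, followed by Cauchy–Schwarz on each line $j+l=n$, gives

$$\int\Theta(x,t)^2\,m(dx)\le c\,|t|\sum_{j,l}|b_{jl}|^2\kappa_j^{1/2}.$$

Finally, $\int\kappa_j^{1/2}\,dt/|t|$ is bounded uniformly in $j$. This proves (16). ∎

***Conclusions –*** For $\beta\le2$ and under (A), the Möbius invariance used in [1] extends, at bounded entropy cost, to the Weil–Petersson group and no further. For $\beta=2$ this is a dichotomy between contiguity and singularity, and the Loewner energy measures the distance between the two laws. The same comparison gives the biorthogonal covariance formula (5)–(6), in which the conformal map is replaced by a conformal welding.

Several questions remain open. We have not treated spectra with edges, or $\beta>2$, where Lemma 4 fails. For $\beta<2$ and $\log\rho\notin\mathcal H$, we have proved divergence of the entropy but not singularity. Finally, the Weil–Petersson condition is sharp for universality of the whole spectrum. We do not claim that it is necessary for the covariance formula alone.
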